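\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{tikz}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Prop}{\mathsf{Prop}}
\newcommand{\Lang}{\mathcal{L}_{KS}}
\newcommand{\Fac}{\mathsf{Fac}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\SSL}{\mathsf{SSL}}
\newcommand{\MCS}{\mathsf{MCS}}
\newcommand{\True}[1]{\llbracket #1 \rrbracket}

\title{A Direct Completeness Proof for the Multi-Agent\\
Logic of Secrecy on Simplicial Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

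\begin{abstract}
We give a short proof of Wang's theorem that the secrecy logic $\SSL$ is sound
and strongly complete for simplicial secrecy models, for every finite set of at
least two agents. The original proof builds a canonical model with an extra
colour and then removes that colour by splitting each facet into shares in a
free abelian group.

We define a canonical model that already belongs to the intended class. A
vertex consists of an agent, a maximal consistent set and a natural number,
called its level. The formulas true at a facet are those stored at its vertices
of highest level. The argument uses no equivalence classes, no group and no
translation between models. The only results it takes for granted are
Lindenbaum's lemma and the Boolean properties of maximal consistent sets.
\end{abstract}

\section{Introduction}\label{sec:intro}

\subsection{Motivation: completeness for secrecy}

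In simplicial epistemic logic, the local states of the agents are coloured
vertices and a global state is a facet with one vertex of each
colour~\cite{GLR,DGLR}. An agent knows whatever holds at all facets through her
vertex. Wang~\cite{Wang} extends this picture by listing, at each vertex, the
events that count as secrets there. The corresponding logic $\SSL$ adds three
axiom schemes and one rule to multi-agent S5. The main theorem of~\cite{Wang}
says that $\SSL$ is sound and, with at least two agents, strongly complete.

Most of the machinery in that proof serves to give the countermodel the shape
of a simplicial complex. Our aim is to show that this shape can be had almost
for free.

\subsection{Why the usual canonical model does not suffice}

The usual construction assigns to a maximal consistent set $\Gamma$ the facet
whose $a$-vertex is the equivalence class of $\Gamma$ for agent $a$. Different
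sets may then receive the same facet. Think of two worlds that disagree on $p$
and that no agent can tell apart: all their vertices coincide, and the resulting
facet cannot give $p$ both truth values. In the standard terminology, the
canonical Kripke model is not \emph{proper}.

Any repair has to meet two demands. The vertices of a facet must jointly
determine its theory. At the same time, a single vertex must lie in enough
facets to realize every theory that its agent considers possible.

\subsection{Main idea of the paper}

We let each vertex store an entire maximal consistent set $\Gamma$, which may be
read as its agent's guess about the global state, together with a level $n$.
For each $\Delta$ that agent $a$ considers possible according to $\Gamma$, we
attach to the vertex $(a,\Gamma,n)$ the facet
\[
\{(a,\Gamma,n)\}\cup\{(b,\Delta,n+1)\mid b\neq a\}.
\]
The guess on the higher level is declared correct, so this facet has theory
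$\Delta$. That meets the first demand. The second holds because we have attached
a facet for every $\Delta$ that is needed. No unwanted possibility appears,
since in any other facet through $(a,\Gamma,n)$ this vertex is on the higher
level, and the theory is $\Gamma$ itself.

\subsection{Main results and contributions}

For a finite set $A$ of agents with $|A|\ge2$, every set $\Phi$ of formulas and
every formula $\varphi$, we prove that
\[
\Phi\vdash_{\SSL}\varphi\quad\Longleftrightarrow\quad\Phi\models\varphi
\]
(Theorems~\ref{thm:sound} and~\ref{thm:complete}). The statement is Wang's, with
the same models, the same calculus and the same notion of consequence. Our
contribution is the model of Definition~\ref{def:canonical}. Together with the
two-case observation in Lemma~\ref{lem:star}, it replaces the auxiliary colour
and the whole share representation of~\cite{Wang}.

Section~\ref{sec:related} compares the argument with earlier ones.
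Sections~\ref{sec:semantics} and~\ref{sec:system} recall the definitions.
Section~\ref{sec:proof} contains the entire proof, and
Section~\ref{sec:conclusion} closes with a question.

\section{Related Work}\label{sec:related}

\subsection{The original completeness proof}

Wang~\cite[Section~5]{Wang} keeps the canonical facets apart by giving each a
private vertex of a new colour, and proves a truth lemma for this wider class of
models. A second construction replaces every facet $X$ by all ways of writing
the generator $e_X$ of a free abelian group as a sum of one share per agent.
Four lemmas establish uniqueness of this representation, injectivity of the
lifting of events, completion of partial shares, and preservation of the model
conditions. A second induction on formulas then transfers truth to the new
model.

\subsection{Proper models and simplicial completeness}

When atoms are attached to vertices, a canonical complex can be built directly
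from what each agent knows; see Randrianomentsoa, van Ditmarsch and
Kuznets~\cite{RDK}. For valuations on facets, Goubault, Kniazev, Ledent and
Rajsbaum~\cite{GKLR1,GKLR2} obtain completeness results for logics with
distributed knowledge by unravelling a canonical model into paths.

The closest earlier work, and the simplest general repair of properness that we
know, is due to Bjorndahl and Sink~\cite{BS1,BS2}. They identify the set $W$ of
worlds with a group, the reals in the canonical case, and pass to $W\times W$.
At $(w,u)$, one distinguished agent observes $u-w$ and the others observe $u$,
in addition to their original classes. Their completeness proof for knowledge
and belief~\cite[Theorem~5.1]{BS2} forms the canonical Kripke model, makes it
proper in this way, and converts the result into a complex. They do not treat
secrecy, but their product could be substituted for Wang's shares.

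\subsection{Position of the present work}

Both Wang and Bjorndahl--Sink begin with equivalence classes as local states.
Passing to classes loses information, which they restore by a group-valued code
that no single agent can read. Even if the stages of such a proof are merged,
one has to set up the classes and the code, show that decoding is unique, and
solve an equation in the group for each witness. Our vertices keep the
information, so these tasks do not arise. The theory of a facet is read off one
vertex, the witnesses are the facets listed in the definition, and neighborhoods
are defined without a choice of representatives.

The other ingredients are borrowed. Lemma~\ref{lem:mcs} is the textbook
reasoning for S5~\cite{FHMV,BRV}, extended to secrecy formulas as
in~\cite{Wang}. The neighborhoods are the smallest canonical ones of classical
modal logic~\cite{Chellas}, and we use the secrecy axioms and the replacement
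rule for the same purposes as Wang does. Placing witnesses one level up is
reminiscent of unravelling~\cite{BRV}, although our vertices record no paths.

\section{Syntax and Semantics}\label{sec:semantics}

All notions in this section and the next come from~\cite{Wang}. Throughout, the
set $A$ of agents is finite and non-empty, and the set $\Prop$ of variables is
countable.

\subsection{Simplicial secrecy models}

A \emph{pure $A$-chromatic complex} is given by a non-empty set $V$ of vertices,
a colouring $\chi:V\to A$, and a family $\Fac$ of subsets of $V$ that covers $V$
and whose members each have exactly one vertex of every colour. Its faces are
the non-empty subsets of members of $\Fac$. Since those members all have size
$|A|$, they are precisely the maximal faces, or \emph{facets}. Specifying the
facets is thus equivalent to specifying all faces, as is done in~\cite{Wang}.
We write $v_a(X)$ for the vertex of colour $a$ in a facet $X$, and
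$\St(v)=\{X\in\Fac\mid v\in X\}$ for the \emph{star} of a vertex $v$.

\begin{definition}[Simplicial secrecy model]
A \emph{simplicial secrecy model} $M$ consists of a pure $A$-chromatic complex,
a valuation $\nu:\Fac\to\mathcal P(\Prop)$, and a family
$N_a^S(v)\subseteq\mathcal P(\Fac)$ for each agent $a$ and vertex $v$ of colour
$a$, subject to
\begin{equation}
\St(v_b(X))\not\subseteq U
\qquad\text{whenever } X\in\Fac,\ U\in N_a^S(v_a(X)),\ b\neq a.
\tag{SN}
\end{equation}
\end{definition}

\subsection{Language and truth conditions}

The formulas of $\Lang$ are generated from $\Prop$ by $\neg$, $\land$ and the
unary operators $K_a$ and $S_a$ for $a\in A$. Other connectives are
abbreviations.

\begin{definition}[Truth conditions]
Write $\True{\varphi}=\{X\in\Fac\mid M,X\models\varphi\}$. Negation and
conjunction are classical, and
\begin{align*}
M,X&\models p &&\text{iff}\quad p\in\nu(X),\\
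M,X&\models K_a\varphi &&\text{iff}\quad \St(v_a(X))\subseteq\True{\varphi},\\
M,X&\models S_a\varphi &&\text{iff}\quad \St(v_a(X))\subseteq\True{\varphi}
\ \text{ and }\ \True{\varphi}\in N_a^S(v_a(X)).
\end{align*}
The notation $\Phi\models\varphi$ means that, in each simplicial secrecy model,
$\varphi$ holds at every facet at which all members of $\Phi$ hold.
\end{definition}

\section{Axiomatic System}\label{sec:system}

The axioms of $\SSL$ are the instances of propositional tautologies and of the
following schemes, where $a,b\in A$ and $b\neq a$:
\[
\begin{array}{ll@{\qquad}ll}
\textbf{(K)} & K_a(\varphi\to\psi)\to(K_a\varphi\to K_a\psi)
 & \textbf{(S1)} & S_a\varphi\to K_a\varphi\\[2pt]
\textbf{(T)} & K_a\varphi\to\varphi
 & \textbf{(S2)} & S_a\varphi\to\neg K_b\varphi\\[2pt]
\textbf{(4)} & K_a\varphi\to K_aK_a\varphi
 & \textbf{(S4)} & S_a\varphi\to K_aS_a\varphi\\[2pt]
\textbf{(5)} & \neg K_a\varphi\to K_a\neg K_a\varphi. & &
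\end{array}
\]
Theorems are generated by modus ponens, necessitation (from $\varphi$ to
$K_a\varphi$), and the replacement rule \textbf{(RE)} (from
$\varphi\leftrightarrow\psi$ to $S_a\varphi\leftrightarrow S_a\psi$). We write
$\Phi\vdash_{\SSL}\varphi$ if $(\psi_1\land\dots\land\psi_k)\to\varphi$ is a
theorem for some $k\ge0$ and $\psi_1,\dots,\psi_k\in\Phi$. A set $\Phi$ is
\emph{consistent} if $\Phi\nvdash_{\SSL}\bot$.

\section{Soundness and Completeness}\label{sec:proof}

\subsection{Soundness}

\begin{theorem}[Soundness]\label{thm:sound}
If $\Phi\vdash_{\SSL}\varphi$, then $\Phi\models\varphi$.
\end{theorem}

\begin{proof}
It suffices to show that theorems are valid. The stars of the vertices of colour
$a$ partition the facets, so the S5 axioms and rules are sound. Axiom
\textbf{(S1)} is part of the clause for $S_a$, and \textbf{(S2)} follows from
(SN) with $U=\True{\varphi}$. The clause for $S_a\varphi$ depends on $X$ only
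through $v_a(X)$, which gives \textbf{(S4)}, and on $\varphi$ only through
$\True{\varphi}$, which gives \textbf{(RE)}.
\end{proof}

\subsection{Canonical preliminaries}

Let $\MCS$ be the set of maximal consistent sets; $\Gamma$ and $\Delta$ always
range over it. It is non-empty by soundness, applied to a model with one facet
and empty neighborhoods. Its members are closed under $\vdash_{\SSL}$ and
respect the Boolean connectives. We use Lindenbaum's lemma~\cite{Chellas} in the
form
\begin{equation}
\Phi\vdash_{\SSL}\varphi
\quad\Longleftrightarrow\quad
\varphi\in\Delta\text{ for every }\Delta\supseteq\Phi.
\tag{L}
\end{equation}
Put $\Gamma^a=\{\varphi\mid K_a\varphi\in\Gamma\}$. By \textbf{(T)}, we have
$\Gamma^a\subseteq\Gamma$.

\begin{lemma}\label{lem:mcs}
Let $\Gamma\in\MCS$ and $a\in A$.
\begin{enumerate}
\item[(i)] $K_a\varphi\in\Gamma$ iff $\varphi\in\Delta$ for every
$\Delta\supseteq\Gamma^a$.
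\item[(ii)] If $\Delta\supseteq\Gamma^a$, then $\Gamma$ and $\Delta$ contain the
same formulas of the forms $K_a\varphi$ and $S_a\varphi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The forward direction is the definition of $\Gamma^a$. Conversely, (L) gives
a theorem $\psi_1\to(\dots\to(\psi_k\to\varphi))$ with $k\ge0$ and all
$K_a\psi_i\in\Gamma$. Necessitation and $k$ uses of \textbf{(K)} yield
$K_a\varphi\in\Gamma$.

(ii) Whichever of $K_a\varphi$ and $\neg K_a\varphi$ lies in $\Gamma$ also lies
in $\Gamma^a\subseteq\Delta$, by \textbf{(4)} or \textbf{(5)}. This covers
$S_a\varphi$ too, since it is provably equivalent to $K_aS_a\varphi$ by
\textbf{(S4)} and \textbf{(T)}.
\end{proof}

\subsection{Layered canonical model}

From here through Theorem~\ref{thm:complete}, assume $|A|\ge2$.

\begin{definition}[Layered canonical model]\label{def:canonical}
The vertex set of $M^c$ is $A\times\MCS\times\mathbb N$. The vertex
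$(a,\Gamma,n)$ has colour $a$ and \emph{level} $n$. The facets are the sets
\[
X(v,\Delta)=\{v\}\cup\{(b,\Delta,n+1)\mid b\in A\setminus\{a\}\},
\qquad v=(a,\Gamma,n),\quad \Delta\supseteq\Gamma^a.
\]
The \emph{label} of $X=X(v,\Delta)$ is $\ell(X)=\Delta$. It depends only on the
set $X$: as $|A|\ge2$, it is the middle entry of any vertex of highest level in
$X$. Finally, put
\[
\widehat\varphi=\{X\in\Fac\mid\varphi\in\ell(X)\},\qquad
\nu(X)=\ell(X)\cap\Prop,\qquad
N_a^S(a,\Gamma,n)=\{\widehat\varphi\mid S_a\varphi\in\Gamma\}.
\]
\end{definition}

Each facet has exactly one vertex of every colour. Each vertex $v=(a,\Gamma,n)$
lies in the facet $X(v,\Gamma)$, whose label is $\Gamma$. So we have a pure
$A$-chromatic complex, and \emph{every maximal consistent set is a label}.

\begin{lemma}[Star lemma]\label{lem:star}
The labels of the facets containing $v=(a,\Gamma,n)$ are exactly the sets
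$\Delta\supseteq\Gamma^a$.
\end{lemma}

\begin{proof}
The facets with $v$ on their lower level are the $X(v,\Delta)$, and their labels
are exactly these sets. A facet with $v$ on its upper level has label $\Gamma$,
and $\Gamma\supseteq\Gamma^a$. (See Figure~\ref{fig:star}.)
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=3cm,y=1.5cm,every node/.style={font=\small}]
\node (v) at (0,0) {$(a,\Gamma,n)$};
\node (u1) at (-1,1) {$(b,\Delta,n+1)$};
\node (u2) at (0,1) {$(b,\Gamma,n+1)$};
\node (u3) at (1,1) {$(b,\Delta',n+1)$};
\node (d1) at (-0.7,-1) {$(b,\Theta,n-1)$};
\node (d2) at (0.7,-1) {$(b,\Theta',n-1)$};
\draw[thick] (v) -- node[below left] {$\Delta$} (u1);
\draw[thick] (v) -- node[right] {$\Gamma$} (u2);
\draw[thick] (v) -- node[below right] {$\Delta'$} (u3);
\draw[thick] (v) -- node[above left] {$\Gamma$} (d1);
\draw[thick] (v) -- node[above right] {$\Gamma$} (d2);
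\end{tikzpicture}
\caption{Part of a star for $A=\{a,b\}$ and $n\ge1$. Facets are edges, and each
takes its label from its upper end.}
\label{fig:star}
\end{figure}

\subsection{Truth lemma}

\begin{lemma}[Truth lemma]\label{lem:truth}
$M^c$ is a simplicial secrecy model, and in it $\True{\varphi}=\widehat\varphi$
for every $\varphi\in\Lang$.
\end{lemma}

\begin{proof}
We first show that, for every facet $X$, agent $a$ and formula $\varphi$,
\begin{align}
K_a\varphi\in\ell(X)&\quad\Longleftrightarrow\quad
\St(v_a(X))\subseteq\widehat\varphi,\label{eq:K}\\
S_a\varphi\in\ell(X)&\quad\Longleftrightarrow\quad
\widehat\varphi\in N_a^S(v_a(X)).\label{eq:S}
\end{align}
Let $v_a(X)=(a,\Gamma,n)$. The star lemma gives $\ell(X)\supseteq\Gamma^a$, so by
Lemma~\ref{lem:mcs}(ii) we may replace $\ell(X)$ by $\Gamma$ on both left-hand
sides. Then \eqref{eq:K} is Lemma~\ref{lem:mcs}(i) combined with the star lemma,
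and the forward direction of \eqref{eq:S} is the definition of $N_a^S$. For the
converse, suppose $\widehat\varphi=\widehat\psi$ with $S_a\psi\in\Gamma$. Every
maximal consistent set is a label and therefore contains
$\varphi\leftrightarrow\psi$. By (L) this formula is a theorem, and
\textbf{(RE)} gives $S_a\varphi\in\Gamma$.

To check (SN), take a member $\widehat\varphi$ of $N_a^S(v_a(X))$ and an agent
$b\neq a$. Then $S_a\varphi\in\ell(X)$ by \eqref{eq:S}, hence
$K_b\varphi\notin\ell(X)$ by \textbf{(S2)}, hence
$\St(v_b(X))\not\subseteq\widehat\varphi$ by \eqref{eq:K}.

The equality of truth sets follows by induction. Variables and Boolean
connectives are immediate. Assume $\True{\varphi}=\widehat\varphi$. By
\eqref{eq:K}, the formula $K_a\varphi$ holds at $X$ iff it belongs to $\ell(X)$.
By \eqref{eq:K} and \eqref{eq:S}, the formula $S_a\varphi$ holds at $X$ iff both
$K_a\varphi$ and $S_a\varphi$ belong to $\ell(X)$. By \textbf{(S1)}, this is
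equivalent to $S_a\varphi\in\ell(X)$.
\end{proof}

\subsection{Strong completeness and the role of
\texorpdfstring{$|A|\ge2$}{|A|>=2}}

\begin{theorem}[Strong completeness]\label{thm:complete}
Let $A$ be finite with $|A|\ge2$, and let $\Phi\cup\{\varphi\}\subseteq\Lang$.
If $\Phi\models\varphi$, then $\Phi\vdash_{\SSL}\varphi$. In particular, every
valid formula is a theorem of $\SSL$.
\end{theorem}

\begin{proof}
Suppose $\Phi\nvdash_{\SSL}\varphi$. By (L), some $\Gamma\supseteq\Phi$ omits
$\varphi$. Choose a facet of $M^c$ with label $\Gamma$. By the truth lemma, it
satisfies $\Phi$ and falsifies $\varphi$.
\end{proof}

\begin{remark}
The assumption $|A|\ge2$ was used once, to ensure that $X(v,\Delta)$ has an
upper vertex storing $\Delta$. As Wang observes, it cannot be dropped. With one
agent all stars are singletons, so $p\to K_ap$ is valid. A derivation of this
formula would also be a derivation for two agents. That contradicts soundness:
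take two facets that share their $a$-vertex and disagree on $p$, with all
neighborhoods empty.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

\subsection{Summary of the paper}

For a finite set of at least two agents, strong completeness of $\SSL$ follows
from one explicit model and one induction on formulas. Storing a theory and a
level at each vertex reduces the geometric part of the proof to the observation
that a vertex is on either the lower or the upper level of a facet.

\subsection{Future directions}

Wang proposes to study secrecy against coalitions, together with distributed
knowledge. Our model does not serve that purpose as it stands. Any two vertices
of a facet include an upper one, so with three or more agents two of them who
pool their local states can already identify the label. It would be interesting
to find an equally direct canonical complex in which coalitions can remain
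uncertain.

\end{document}
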